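# Worst-Case Study of the Lasserre Bounds for the Maximum Common Induced Subgraph Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how much the Integer Programming (**IP**) model of Piva and de Souza for the Maximum Common Induced Subgraph Problem (**MCIS**) can gain from stronger relaxations. Level $t$ of the Lasserre hierarchy enforces every valid inequality with nonnegative integer coefficients and right-hand side at most $t$, which includes the facets they found. For every fixed $t$ and every large power of two $n$, we show that there are two $n$-vertex graphs for which level $t$ returns the trivial bound $n$, although the optimum is only $2^{O((\log\log n)^2)}$. For polylogarithmic $t$, the same holds with optimum $2^{O((\log\log n)^3)}$. Conversely, for large $n$ and $\log^2 n\le t\le n$, a trivial bound at level $t$ forces a common induced subgraph with $t^{\Omega(\log\log n/\log\log t)}$ vertices. So, at these levels, the optimum in such examples cannot be polylogarithmic.

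**Keywords** Maximum Common Induced Subgraph · Polyhedral Combinatorics · Integrality Gap · Lasserre Hierarchy · Weisfeiler–Leman Algorithm

## 1 Introduction

The similarity of two structures, such as two molecules, is often measured by the size of the largest part they share (Raymond and Willett, 2002). For graphs, this leads to the **MCIS**:

> **Input:** graphs $G$ and $H$.
>
> **Goal:** compute $\operatorname{opt}(G,H)$, the largest order of a graph that occurs as an induced subgraph of both.

Piva and de Souza (2012) described several families of facets of the **MCIS** polytope and identified them with independent set inequalities of a Clique model. Their best algorithm was much slower than a combinatorial one, and they called for further polyhedral work. We ask how weak the dual bound can remain after a much stronger tightening of their model, namely level $t$ of the Lasserre hierarchy. Let $z_t(G,H)$ denote this bound. If both graphs have $n$ vertices, the worst possible outcome is the *trivial* bound $z_t(G,H)=n$.

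Two lines of earlier work bear on this question. The first concerns the Clique problem, which is the **MCIS** with one complete input graph. It yields integrality gaps of $n/2^{O(\sqrt{\log n})}$ at the first level (Feige, 1997) and of $n/2^{O(\sqrt{\log n\log\log n})}$ for $2^{\Omega(\sqrt{\log n\log\log n})}$ levels (Tulsiani, 2009).

The second concerns non-isomorphic graphs with a trivial bound. Up to a constant factor in the level, these are the pairs that the Weisfeiler–Leman algorithm fails to distinguish (Roberson and Seppelt, 2024). Such pairs exist for linearly many levels (Cai et al, 1992; O'Donnell et al, 2014; Snook et al, 2014). However, those graphs are sparse, so they share an independent set of size $\Omega(n)$. The closest work to ours is that of Pikhurko and Verbitsky (2026), who obtain pairs at asymptotically maximum edit distance for $o(\log n)$ levels. Their pairs still have $\operatorname{opt}=\Omega(\sqrt n)$, because each fibre of their construction is a common induced subgraph. In the other direction, a trivial bound at level $t\le n$ easily gives $\operatorname{opt}\ge t$. It also gives edit distance $O(n^2\log n/t)$ (Dahan et al, 2026).

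In this work we prove two results. Theorem 1 gives, for every $t$ and every power of two $n\ge4$, a pair of graphs with

$$z_t(G,H)=n\qquad\text{and}\qquad \log\operatorname{opt}(G,H)=O\big(\log(2t)\cdot\log(t\log n)\cdot\log\log n\big).$$

The integrality gap is therefore at least $n/2^{O((\log\log n)^2)}$ at every fixed level, and at least $n/2^{O((\log\log n)^3)}$ at polylogarithmic levels. In this range, it exceeds the gaps quoted above. Theorem 2 shows that, for large $n$ and $\log^2n\le t\le n$,

$$z_t(G,H)=n\quad\Longrightarrow\quad \operatorname{opt}(G,H)\ge t^{\log\log n/(64\log\log t)}.$$

We know of no earlier bound of this kind that is superlinear in $t$.

Section 2 fixes the terminology, and Section 3 presents the model and its relaxations. The graphs of Theorem 1 are built in Section 4. Section 5 proves Theorem 2, and Section 6 discusses what remains open.

## 2 Basic definitions

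Logarithms are in base two. The graphs $G$ and $H$ are simple and have $n$ vertices each, and $N=\lceil\log n\rceil$.

*Graph Theory.* Two pairs $(u,v),(u',v')\in V(G)\times V(H)$ *conflict* if $u=u'$, or $v=v'$, or exactly one of $uu'$ and $vv'$ is an edge. A *mapping* is a set of pairs in which no two distinct members conflict. Thus $\operatorname{opt}(G,H)$ is the largest size of a mapping. We write $p+uv$ for $p\cup\{(u,v)\}$. We use Turán's theorem in the following form: a graph with $q$ vertices and average degree $a$ has an independent set of size at least $q/(a+1)$.

*Strategies.* A *$k$-strategy* is a nonempty family $\mathcal F$ of mappings of size at most $k$ such that:

- every subset of a member of $\mathcal F$ is in $\mathcal F$; and
- for each $p\in\mathcal F$ with $|p|<k$, there is a bijection $f:V(G)\to V(H)$ with $p+uf(u)\in\mathcal F$ for all $u$.

This is a winning strategy in the bijective $k$-pebble game of Hella (1996).

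*Linear Algebra.* We use the standard structure theorem for an algebra of complex matrices that contains the identity and is closed under conjugate transposition. Such an algebra has a basis $U^i_{ab}$, with $1\le a,b\le n_i$, in which $(U^i_{ab})^*=U^i_{ba}$, $U^i_{ab}U^i_{bc}=U^i_{ac}$, and all other products vanish. This basis is orthogonal for the trace inner product, and $\|U^i_{ab}\|^2=\operatorname{tr}U^i_{11}$.

## 3 Integer Programming Model and its Relaxations

With the Clique-IS inequalities of (Piva and de Souza, 2012), the model is:

$$\max\ \sum_{u\in V(G)}\sum_{v\in V(H)}y_{uv}\tag{1}$$

$$\sum_{v}y_{uv}\le1\quad\forall u\in V(G),\qquad\sum_{u}y_{uv}\le1\quad\forall v\in V(H),\tag{2}$$

$$\sum_{u\in A}\sum_{v\in B}y_{uv}\le1,\qquad y\in\{0,1\}^{V(G)\times V(H)}.\tag{3}$$

In (3), $A\subseteq V(G)$ and $B\subseteq V(H)$ range over all choices in which one set is a clique and the other is independent. The set $P$ of feasible solutions consists of the characteristic vectors of the mappings.

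A *level-$t$ solution* (Lasserre, 2001; Laurent, 2003) assigns a real vector $w_p$ to each set $p$ of at most $t$ pairs, in such a way that:

- $\|w_\emptyset\|=1$;
- $\langle w_p,w_{p'}\rangle$ depends only on $p\cup p'$, and is denoted by $y_{p\cup p'}$; and
- $y_p=0$ whenever $p$ is not a mapping.

Let $Q_t\supseteq\operatorname{conv}(P)$ be the set of the resulting points $(y_{uv})$. Then $z_t(G,H)$ is the maximum of (1) over $Q_t$.

The facts in this section are known, and we prove them to keep the text self-contained. The first uses the interpolation argument of (Gouveia et al, 2010).

**Proposition 1** *If $\sum a_{uv}y_{uv}\le a_0$ is valid for $P$, all its coefficients are nonnegative integers and $a_0\le t$, then it is valid for $Q_t$.*

*Proof* On $P$, the slack $\sigma(y)=a_0-\sum a_{uv}y_{uv}$ takes values in $\{0,\dots,t\}$. Compose it with a polynomial of degree at most $t$ that equals the square root on this set. The multilinear form of the result is $\sum_{|p|\le t}\gamma_p\prod_{e\in p}y_e$. Hence the multilinear polynomials $\sigma$ and $\sum_{p,p'}\gamma_p\gamma_{p'}\prod_{e\in p\cup p'}y_e$ agree on $P$.

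Subsets of mappings are mappings. So, by induction on size, the two polynomials have the same coefficient on every monomial indexed by a mapping. Replacing each monomial by the corresponding value $y_p$ of a level-$t$ solution gives $\sigma(y)=\|\sum_p\gamma_pw_p\|^2\ge0$. $\square$

In particular, $Q_1$ already satisfies the unique mapping, Clique-IS, SeqClique-SeqIS and LiftSeqClique-SeqIS inequalities of Piva and de Souza, and all the independent set inequalities of their Clique model.

Now fix a $k$-strategy $\mathcal F$. For $0\le j\le k$, link $\bar a\in V(G)^j$ to $\bar b\in V(H)^j$ when $\{(a_1,b_1),\dots,(a_j,b_j)\}\in\mathcal F$. The connected components of this bipartite graph are called *types*.

**Proposition 2** *For tuples of length at most $k$, in either graph, the following hold.*

*(i) The type of a tuple determines the equalities and adjacencies among its entries. It also determines the type of any tuple obtained by deleting, repeating or reordering entries.*

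*(ii) If $\bar a$ and $\bar b$ have the same type, then for each type $\tau$ they have equally many extensions of type $\tau$.*

*Proof* It suffices to compare two linked tuples. Part (i) holds because $\mathcal F$ consists of mappings and is closed under subsets. For extensions by one vertex, part (ii) holds because a bijection $f$ links $\bar au$ to $\bar bf(u)$ for all $u$. For longer extensions, multiply the one-vertex counts along the types of the prefixes of $\tau$. $\square$

By part (ii) for the empty tuples, each type $\tau$ has the same number $|\tau|$ of tuples in $G$ as in $H$. The next statement is a form of Theorem 1.1 in (Roberson and Seppelt, 2024).

**Proposition 3** *If $z_t(G,H)=n$, there is a $t$-strategy. If there is a $3t$-strategy, then $z_t(G,H)=n$.*

*Proof* (1): Take a level-$t$ solution of value $n$. By Proposition 1, the inequalities (2) hold, so all of them are tight. Hence $\|w_\emptyset-\sum_vw_{uv}\|^2=1-\sum_vy_{uv}=0$ for each $u$. Taking the inner product with $w_p$ gives $\sum_vy_{p+uv}=y_p$. Likewise, $\sum_uy_{p+uv}=y_p$.

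Let $\mathcal F=\{p:w_p\ne0\}$. Its members are mappings. It is closed under subsets, since $\|w_p\|^2=\langle w_p,w_{p'}\rangle$ for $p'\subseteq p$. If $p\in\mathcal F$ and $|p|<t$, the matrix $(y_{p+uv}/y_p)_{u,v}$ is doubly stochastic. Birkhoff's theorem then supplies the required bijection.

(2): Take a $3t$-strategy. List a set $p$ of at most $2t$ pairs as $(\bar u,\bar v)$, with repetitions allowed. Put $y_p=1/|\tau|$ if $\bar u$ and $\bar v$ have a common type $\tau$, and $y_p=0$ otherwise. By Proposition 2(i), passing from one listing to another gives a bijection between the types involved. So $y_p$ is well defined. It vanishes unless $p$ is a mapping, and $\sum_vy_{uv}=1$ for every $u$.

For a type $\tau$ of length $2t$, let $A_\tau$ be the 0/1 matrix indexed by $V(G)^t$ whose entry $(\bar u,\bar u')$ is one when $\bar u\bar u'\in\tau$. Define $B_\tau$ in the same way for $H$. The matrix $(y_{p\cup p'})$, indexed by listings of length $t$, is

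$$M=\sum_\tau\frac{A_\tau\otimes B_\tau}{|\tau|}.$$

By Proposition 2 for tuples of length $3t$, the $A_\tau$ span an algebra as in Section 2. Moreover, the linear map $\psi:A_\tau\mapsto B_\tau$ preserves products and conjugate transposes. The sum of $X\otimes\overline{\psi(X)}$ over an orthonormal basis of this algebra does not depend on the basis. Therefore

$$M=\sum_i\frac{M_i}{\operatorname{tr}U^i_{11}},\qquad M_i=\sum_{a,b}U^i_{ab}\otimes\overline{\psi(U^i_{ab})}.$$

Each $M_i$ is Hermitian and satisfies $M_i^2=n_iM_i$. So $M$ is positive semidefinite, and its Gram vectors give $w_p$ for $1\le|p|\le t$.

Finally, fix a vertex $u$ and put $w_\emptyset=\sum_vw_{uv}$, which is a unit vector. We need $\sum_vy_{p+uv}=y_p$. If $y_p=0$, every term vanishes. Otherwise, let $\tau$ and $\tau'$ be the types of $\bar u$ and $\bar uu$. By Proposition 2(ii), the sum has $|\tau'|/|\tau|$ nonzero terms, each equal to $1/|\tau'|$. We thus have a level-$t$ solution of value $n$. $\square$

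## 4 Instances with a Trivial Dual Bound

Parity constructions in the style of (Cai et al, 1992) replace each point of a base set by a vector space, called its fibre. A whole fibre is then a common induced subgraph, which limits the gap. To avoid this, we take the base to be a vector space too, with fibres of about half its dimension. We also keep one of the two graphs invariant under translations. The construction can then be repeated inside each fibre, in a way that recalls proof composition (Arora and Safra, 1998). After about $\log\log n$ repetitions, the fibres have two elements.

Section 4.1 describes a single step, and Section 4.2 assembles the graphs. Throughout, $n=2^N\ge4$, $k\ge1$ is an integer, and

$$m=\lceil\log 4k\rceil,\qquad\mu=200m+2\lceil\log4N\rceil,\qquad b=m\mu,\qquad T=2^{b+2}.$$

### 4.1 Linear Systems

Let $D$ and $D'$ be integers with $1\le D\le N$ and $D/3\le D'\le D$. Put $L=4D$ and $d=\lceil D/50\rceil$. For $j=1,\dots,L$, we shall choose:

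- a linear map $\pi_j:\mathbb F_2^D\to\mathbb F_2^b$;
- a linear form $\lambda_j:\mathbb F_2^{D'}\to\mathbb F_2$; and
- a function $\beta_j:\mathbb F_2^D\to\mathbb F_2$, not necessarily linear.

A *solution over* $S\subseteq\mathbb F_2^D$ is a function $c:S\to\mathbb F_2^{D'}$ such that, for all $x,x'\in S$ and all $j$,

$$\pi_j(x)=\pi_j(x')\quad\Longrightarrow\quad\lambda_j(c(x))+\beta_j(x)=\lambda_j(c(x'))+\beta_j(x').\tag{4}$$

We write $\Delta(S)=\sum_j(|S|-|\pi_j(S)|)$. For the maps $\pi_j$ we use the expanders of (Guruswami et al, 2009), in the linear version of (Cheraghchi, 2010).

**Proposition 4** *The maps $\pi_j$ can be chosen so that $\Delta(S)\le d|S|/4$ whenever $|S|\le4k$.*

*Proof* Identify $\mathbb F_2^D$ with the polynomials over $\mathbb F_2$ of degree less than $D$, and fix an irreducible polynomial $R$ of degree $D$. For $0\le i<m$, let $x^{[i]}$ be the remainder of $x^{2^i}$ modulo $R$. It depends linearly on $x$. There are at least $2^\mu/(2\mu)\ge2^{\mu/2}\ge L$ irreducible polynomials of degree $\mu$. Choose distinct ones $R_1,\dots,R_L$ and put

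$$\pi_j(x)=\big(x^{[0]}\bmod R_j,\ \dots,\ x^{[m-1]}\bmod R_j\big).$$

Let $1\le|S|\le4k\le2^m$. Form a square matrix with a row for each $x\in S$ and a column for each integer $0\le e<|S|$. If $e$ has binary digits $e_0,\dots,e_{m-1}$, the entry is the polynomial $\prod_i(x^{[i]})^{e_i}$. Modulo $R$, this is the Vandermonde matrix $(x^e)$. So its determinant is a nonzero polynomial, of degree at most $|S|mD$.

Rows with the same value of $\pi_j$ are congruent modulo $R_j$. Subtracting one row of each such class from the others shows that $R_j^{|S|-|\pi_j(S)|}$ divides the determinant. Hence $\mu\Delta(S)\le|S|mD$, and $\Delta(S)\le|S|D/200\le d|S|/4$. $\square$

As in (Tulsiani, 2009), we use a code of large dual distance together with random right-hand sides.

**Proposition 5** *The $\lambda_j$ and $\beta_j$ can be chosen so that any $d$ of the forms $\lambda_j$ are linearly independent and no set of $T$ points has a solution.*

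*Proof* Choose each $\lambda_j$ different from all sums of at most $d-1$ earlier forms. This is possible because the number of such sums is at most

$$\sum_{i\le L/200}\binom Li\le(200\mathrm e)^{L/200}<2^{D/5}<2^{D'}.$$

Choose the values $\beta_j(x)$ independently and uniformly at random. A fixed function $c$ on a fixed set $S$ of size $T$ satisfies (4) with probability $2^{-\Delta(S)}$. Here $\Delta(S)\ge L(T-2^b)=3DT$. There are at most $2^{2DT}$ pairs $(S,c)$, so with positive probability none of them satisfies (4). $\square$

Fix these choices. On small sets, solutions exist and can be extended. The proof is a closure argument of the kind used in (Benabbas et al, 2012).

**Proposition 6** *There is a nonempty family $\mathcal S$ of solutions over sets of size at most $k$ which is closed under restriction and has the following property. If $c\in\mathcal S$ has domain $S$, $|S|<k$ and $x\in\mathbb F_2^D$, then $c$ extends to a member of $\mathcal S$ with domain $S\cup\{x\}$.*

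*Proof* Call $U$ *closed* if $|U|\le2k$ and every solution over $U$ extends to a solution over each superset of size at most $4k$. We first show that every set $S$ with $|S|\le k$ lies in a closed set.

Among the sets $U\supseteq S$ of size at most $4k$, choose one that minimizes $\delta(U)=d|U|/2-\Delta(U)$. By Proposition 4,

$$d|U|/4\le\delta(U)\le\delta(S)\le d|S|/2,$$

so $|U|\le2k$. Let $Y$ be disjoint from $U$, with $|U\cup Y|\le4k$. We prove by induction on $|Y|$ that every solution over $U$ extends to $U\cup Y$.

Suppose $Y\neq\emptyset$. For $x\in Y$, let $I(x)$ be the set of indices $j$ for which $x$ shares its $\pi_j$-value with another point of $U\cup Y$. Fix $j$ and a value of $\pi_j$ taken by $a\ge1$ points of $Y$. There are two cases.

Case 1: The value is also taken on $U$. It then contributes $a$ both to $\sum_x|I(x)|$ and to $\Delta(U\cup Y)-\Delta(U)$.

Case 2: The value is not taken on $U$. It then contributes at most $2(a-1)$ to the first quantity and $a-1$ to the second.

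Hence, by the minimality of $\delta(U)$,

$$\sum_{x\in Y}|I(x)|\le2\big(\Delta(U\cup Y)-\Delta(U)\big)\le d|Y|.$$

So some $x\in Y$ has $|I(x)|\le d$. By induction, extend the solution to $(U\cup Y)\setminus\{x\}$. Condition (4) now prescribes a single value of $\lambda_j(c(x))$ for each $j\in I(x)$. These forms are independent, so a suitable $c(x)$ exists. Thus $U$ is closed.

Let $\mathcal S$ consist of all restrictions, to sets of size at most $k$, of solutions over closed sets. For $S=\emptyset$ the argument above gives $U=\emptyset$, so $\mathcal S$ contains the empty solution. Now let $c\in\mathcal S$ come from a closed set $U$, and let $U'$ be a closed set containing $S\cup\{x\}$. Extend the solution from $U$ to $U\cup U'$. Then restrict it to $U'$, and finally to $S\cup\{x\}$. $\square$

### 4.2 The Graphs

Let $r=\lfloor\log N\rfloor$ and $D_i=\lfloor N/2^i\rfloor-\lfloor N/2^{i+1}\rfloor$ for $0\le i\le r$. These positive integers add up to $N$. Moreover, $D_r=1$ and $D_{i+1}\le D_i\le2D_{i+1}+1\le3D_{i+1}$ for $i<r$. So, for each $i<r$, Section 4.1 with $(D,D')=(D_i,D_{i+1})$ provides $\pi_{ij}$, $\lambda_{ij}$, $\beta_{ij}$ and $\mathcal S_i$.

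Both graphs have vertex set $\mathbb F_2^{D_0}\times\dots\times\mathbb F_2^{D_r}$, whose elements we write in blocks as $u=(u_0,\dots,u_r)$. Each pair of distinct vertices $u,u'$ receives two *colours*:

$$\chi_G(u,u')=\Big(i,\ \xi,\ \big(\lambda_{ij}(u_{i+1}+u'_{i+1})+\beta_{ij}(u_i)+\beta_{ij}(u'_i)\big)_{j\in J}\Big),$$

$$\chi_H(u,u')=\Big(i,\ \xi,\ \big(\lambda_{ij}(u_{i+1}+u'_{i+1})\big)_{j\in J}\Big),$$

where:

- $i$ is the first index with $u_i\ne u'_i$;
- $\xi=u_i+u'_i$; and
- $J=\{j:\pi_{ij}(\xi)=0\}$ if $i<r$, and $J=\emptyset$ if $i=r$.

Both colours are symmetric in $u$ and $u'$. Given a function $g$ from colours to $\{0,1\}$, let $uu'$ be an edge of $G$ when $g(\chi_G(u,u'))=1$, and an edge of $H$ when $g(\chi_H(u,u'))=1$.

Linearity of $\pi_{ij}$ and $\lambda_{ij}$ gives the following fact.

(∗) *Let $u,u'$ first differ in block $i<r$. Then $\chi_G(u,u')=\chi_H(v,v')$ if and only if $v,v'$ first differ in block $i$, $v_i+v'_i=u_i+u'_i$, and the function $u_i\mapsto u_{i+1}+v_{i+1}$, $u'_i\mapsto u'_{i+1}+v'_{i+1}$ is a solution of the $i$-th system over $\{u_i,u'_i\}$.*

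**Proposition 7** *For every $g$, the graphs $G$ and $H$ have a $k$-strategy.*

*Proof* Let $\mathcal F$ consist of the sets $p$ of at most $k$ pairs that satisfy two conditions:

(a) $u_0=v_0$ for all $(u,v)\in p$;

(b) for each $i<r$ and each $\omega\in\mathbb F_2^{D_0}\times\dots\times\mathbb F_2^{D_{i-1}}$ (the empty prefix if $i=0$), the relation

$$c_\omega=\{(u_i,\ u_{i+1}+v_{i+1}):(u,v)\in p,\ u\text{ begins with }\omega\}$$

is a function that belongs to $\mathcal S_i$.

This family contains $\emptyset$ and is closed under subsets.

Let $(u,v),(u',v')\in p\in\mathcal F$, and suppose that $u$ and $u'$ agree before block $i$. By (a) and (b), $u_l+v_l=u'_l+v'_l$ for all $l\le i$. In particular, $u=u'$ implies $v=v'$. If $u,u'$ first differ in block $i$, then so do $v,v'$, with the same difference. It follows that $\chi_G(u,u')=\chi_H(v,v')$: this is immediate for $i=r$, and follows from (b) and (∗) for $i<r$. So $p$ is a mapping.

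Now let $|p|<k$. For each $\omega$ as in (b) and each $x\in\mathbb F_2^{D_i}$, use Proposition 6 to extend $c_\omega$ to $x$ within $\mathcal S_i$. Call the value obtained $\hat c_\omega(x)$. Define

$$f(u)_0=u_0,\qquad f(u)_{i+1}=u_{i+1}+\hat c_{(u_0,\dots,u_{i-1})}(u_i).$$

The blocks of $u$ can be recovered from $f(u)$ one after another, so $f$ is a bijection. Adding $(u,f(u))$ to $p$ affects $c_\omega$ only when $\omega$ is a prefix of $u$, and then replaces it by the chosen extension. Hence $p+uf(u)\in\mathcal F$. $\square$

It remains to choose $g$. We pass to a subset with distinct pairwise sums, a device familiar from random Cayley graphs (Alon and Orlitsky, 1995).

**Proposition 8** *Let $q=13NT$. For some $g$, we have $\operatorname{opt}(G,H)<q^{3(r+1)}$.*

*Proof* Call a set of $q$ pairs $(u,v)$ *spread* if its vertices $v$ are distinct and, for some $i<r$, the following holds: its vertices $u$ agree before block $i$, and their blocks $u_i$ are distinct and have distinct pairwise sums.

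(1): Every mapping of size at least $q^{3(r+1)}$ contains a spread set. The prefixes of its vertices $u$ form a tree of depth $r+1$, so some prefix has at least $q^3$ continuations by one block $u_i$. As $D_r=1$, we have $i<r$. Keep one pair for each continuation. Then select $q$ of these pairs greedily, so that each new $u_i$ is not a sum of three earlier ones, repetitions allowed. Fewer than $q^3$ values are excluded at each step. The selected set is spread.

(2): For uniformly random $g$, a fixed spread set is a mapping with probability at most $2^{-3Nq}$. Define a graph $\Gamma$ on its $q$ pairs by joining $(u,v)$ and $(u',v')$ when $\chi_G(u,u')\ne\chi_H(v,v')$. By (∗), an independent set of size $T$ in $\Gamma$ would give a solution over $T$ points, contrary to Proposition 5. By Turán's theorem, the average degree of $\Gamma$ is at least $q/T-1\ge12N$. So $\Gamma$ has at least $6Nq$ edges.

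Now form a graph on the colours. For each edge of $\Gamma$, join the two distinct colours $\chi_G(u,u')$ and $\chi_H(v,v')$. The colours $\chi_G(u,u')$ are all different, because the sums $u_i+u'_i$ are. So this graph has at least $6Nq$ non-isolated vertices, and it contains a forest with at least $3Nq$ edges. If the spread set is a mapping, $g$ takes equal values at the two ends of each edge of this forest. That event has probability at most $2^{-3Nq}$.

There are at most $n^{2q}=2^{2Nq}$ spread sets. By (2), for some $g$ none of them is a mapping, and (1) completes the proof. $\square$

**Theorem 1** *There is an absolute constant $C$ such that, for every $t\ge1$ and every power of two $n\ge4$, some $n$-vertex graphs $G$ and $H$ satisfy*

$$z_t(G,H)=n\qquad\text{and}\qquad\log\operatorname{opt}(G,H)\le C\log(2t)\cdot\log(t\log n)\cdot\log\log n.$$

*Proof* Take $k=3t$ and the function $g$ of Proposition 8. By Propositions 7 and 3, $z_t(G,H)=n$. Moreover,

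$$\log\operatorname{opt}(G,H)\le3(r+1)(b+2+\log13N).$$

Here $r\le\log\log n$ and $b=m\mu=O(\log(2t)\cdot\log(t\log n))$. $\square$

## 5 Common Subgraphs Forced by a Trivial Dual Bound

The bound in Proposition 8 grows by a factor with each repetition of the construction. In this section we show that, when $t\ge\log^2n$, a repeated growth of this kind occurs for every pair of graphs with a trivial bound. Section 5.1 finds parts of the graphs that hardly interact. Section 5.2 combines mappings found in these parts, in the spirit of (Erdős and Hajnal, 1989).

Fix any graphs $G$ and $H$ with a $k$-strategy. For a tuple $\bar a$ of length $|\bar a|\le k-2$, classify the vertices $u$ of its graph by the type of $\bar au$. The classes are the *cells* of $\bar a$. If $\bar a$ and $\bar b$ have the same type, their cells *correspond* through these types. Proposition 2 gives the following:

- corresponding cells have the same size;
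- the cells of $\bar au$ refine those of $\bar a$, and each lies inside or outside the neighbourhood of $u$; and
- for cells $C,C'$ of $\bar a$, every vertex of $C$ is adjacent to the same fraction $\rho(C,C')=\rho(C',C)$ of $C'$, and corresponding cells have the same $\rho$.

We say that $u'\in C'$ is *exceptional* for $u\in C$ if they are adjacent and $\rho(C,C')\le1/2$, or if they are non-adjacent and $\rho(C,C')>1/2$. The exceptional vertices for $u$ form a fraction $\min\{\rho,1-\rho\}\le1/2$ of $C'$.

### 5.1 Small and Large Cells

We first treat small cells. The argument combines the degree dichotomy of (Wigderson, 1983) with a halving step like the valence reduction in (Zemlyachenko et al, 1985).

**Proposition 9** *Let $s,h\ge1$ be integers, and let $\bar a$ be a tuple in $G$ with $|\bar a|+h+1\le k$. Let $W$ be a union of cells of $\bar a$, each with fewer than $2^h$ vertices. If $|W|\ge(4s)^h$, then $\operatorname{opt}(G,H)\ge s$.*

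*Proof* We use induction on $h$. For $u\in W$, let $X(u)$ be the set of vertices of $W$ that are exceptional for $u$.

Case 1: Some $u$ has $|X(u)|\ge|W|/(4s)$. Then $h\ge2$, since a cell of size one contains no exceptional vertex. The set $X(u)$ is a union of cells of $\bar au$, each with fewer than $2^{h-1}$ vertices, and $|X(u)|\ge(4s)^{h-1}$. The induction hypothesis applies.

Case 2: Every $u$ has $|X(u)|<|W|/(4s)$. Take a tuple $\bar b$ in $H$ of the same type as $\bar a$. Let $f$ map each cell in $W$ bijectively onto the corresponding cell of $\bar b$. Exactly $|X(u)|$ vertices of $f(W)$ are exceptional for $f(u)$.

For $u\ne u'$, the pairs $(u,f(u))$ and $(u',f(u'))$ can conflict only if $u'$ is exceptional for $u$ or $f(u')$ is exceptional for $f(u)$. So each of these $|W|$ pairs conflicts with fewer than $|W|/(2s)$ others. As $|W|\ge2s$, Turán's theorem gives a mapping of size at least $s$. $\square$

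For the next two propositions, let $\kappa\ge1$ be an integer, let $s$ be a power of two, and put

$$\ell=\log8s,\qquad\varepsilon=2^{-\ell}=\frac1{8s},\qquad h_i=\ell(2\ell^2)^i.$$

Two cells, possibly equal, are *mixed* if $\varepsilon\le\rho(C,C')\le1-\varepsilon$.

**Proposition 10** *Suppose that $\operatorname{opt}(G,H)<s$. Let $h\ge1$ be an integer, and let $\bar a$ be a tuple in $G$ with $|\bar a|+9\kappa N\le k$. Let $A$ be a cell of $\bar a$ with $|A|\ge2^{2\ell^2h}$. Then there are a tuple $\bar c$ of length at most $8\kappa N$ and cells $C_1,\dots,C_\kappa\subseteq A$ of $\bar a\bar c$, not necessarily distinct, such that every $|C_j|\ge2^h$ and $C_j,C_{j'}$ are not mixed for $j\ne j'$.*

*Proof* Give each cell $C$ the weight $|C|^{1/\ell}$, and let $\Phi$ be the total weight of the cells of $\bar a\bar c$ inside $A$. Splitting a cell never decreases the total weight, so $|A|^{1/\ell}\le\Phi\le n$. From now on, we only consider cells inside $A$.

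Start with $\bar c$ empty. While some cell $C$ is mixed with cells of total weight at least $\Phi/(2\kappa)$, append a vertex of $C$ to $\bar c$. The neighbourhood of this vertex divides each cell mixed with $C$ in proportions $x$ and $1-x$, where $\varepsilon\le x\le1-\varepsilon$. By concavity, the weight of that cell is multiplied by at least

$$x^{1/\ell}+(1-x)^{1/\ell}\ge\varepsilon^{1/\ell}+(1-\varepsilon)^{1/\ell}\ge\tfrac12+1-\varepsilon\ge\tfrac54.$$

So each step multiplies $\Phi$ by at least $1+1/(8\kappa)$, and $8\kappa$ steps at least double it. As $1<\Phi\le2^N$, the process stops after fewer than $8\kappa N$ steps.

Suppose that, at this point, the cells with fewer than $2^h$ vertices have total weight at least $\Phi/2$. Their union $W$ then satisfies

$$|W|\ge\Phi/2\ge2^{2\ell h-1}\ge(4s)^h.$$

Also, $N\ge2\ell^2h\ge h+1$, so $|\bar a\bar c|+h+1\le k$. Proposition 9 now contradicts $\operatorname{opt}(G,H)<s$.

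Therefore the cells with at least $2^h$ vertices have total weight more than $\Phi/2$. Each cell is mixed with cells of total weight less than $\Phi/(2\kappa)$. So $C_1,\dots,C_\kappa$ can be chosen greedily among these large cells. $\square$

### 5.2 Combining the Mappings

Cells that are not mixed may still contain a few exceptional vertices for each other. To avoid them, we choose the mappings at random, with uniform marginals.

**Proposition 11** *Suppose that $\operatorname{opt}(G,H)<s$, and let $i\ge0$. Let $\bar a$ in $G$ and $\bar b$ in $H$ have the same type, with $|\bar a|+9\kappa Ni+2\le k$. Let $A$ and $B$ be corresponding cells of size at least $2^{h_i}$. Then there is a random sequence of $\kappa^i$ pairs in $A\times B$ such that:*

- *in each term $(u,v)$, the vertex $u$ is uniform on $A$ and the vertex $v$ is uniform on $B$; and*
- *the terms in any two distinct positions conflict with probability at most $4\varepsilon$.*

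*Proof* For $i=0$, take one uniformly random pair. For $i\ge1$, apply Proposition 10 with $h=h_{i-1}$, and let $\tau$ be the type of the resulting tuple $\bar a\bar c$. Choose $\bar c'$ and $\bar c''$ uniformly at random, subject to $\bar a\bar c'$ and $\bar b\bar c''$ having type $\tau$. Let $A_j$ and $B_j$ be the cells of these two tuples that correspond to $C_j$. By Proposition 2(i), $A_j\subseteq A$ and $B_j\subseteq B$.

Given $\bar c'$ and $\bar c''$, apply the induction hypothesis to $(A_j,B_j)$, independently for $j=1,\dots,\kappa$. Concatenate the $\kappa$ sequences.

The tuples $\bar au$ with $u\in A$ all have the same type. So, by Proposition 2, the number of choices of $\bar c'$ for which $u\in A_j$ is the same for every $u\in A$. As $|A_j|=|C_j|$ is fixed, a uniform vertex of the random cell $A_j$ is uniform on $A$. The same holds for $B$.

Two terms of the same subsequence conflict with probability at most $4\varepsilon$, by induction. Now take terms $(u,v)$ and $(u',v')$ from subsequences $j\ne j'$. Given $\bar c'$ and $\bar c''$, the vertices $u$ and $u'$ are independent and uniform on $A_j$ and $A_{j'}$. They coincide with probability at most $2^{-h_{i-1}}\le\varepsilon$. Since these cells are not mixed, $u'$ is exceptional for $u$ with probability less than $\varepsilon$. The same two bounds hold for $v$ and $v'$. If none of these four events occurs, the terms do not conflict. $\square$

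**Theorem 2** *Let $n$ be sufficiently large and $\log^2n\le t\le n$. If two $n$-vertex graphs satisfy $z_t(G,H)=n$, then*

$$\operatorname{opt}(G,H)\ge t^{\log\log n/(64\log\log t)}.$$

*Proof* By Proposition 3, there is a $k$-strategy with $k=t$. Extending the empty mapping $t$ times gives $\operatorname{opt}(G,H)\ge t$. Put

$$r=\left\lfloor\frac{\log\log n}{8\log\log t}\right\rfloor.$$

If $r=0$, the exponent in the statement is less than one and we are done. Otherwise, let $\kappa$ be the largest power of two not exceeding $t^{1/3}$, and let $s=\kappa^r/2$.

We have $r\le\log\log n\le\frac12\log t$, so $\ell=r\log\kappa+2\le\frac16\log^2t+2$. For large $n$, this gives $2\ell^2\le\log^4t$. Since also $N\le\sqrt t+1$, we obtain

$$\ell h_r\le(2\ell^2)^{r+1}\le(\log t)^{8r}\le\log n,\qquad h_r+1\le t,\qquad9\kappa Nr+2\le t.$$

Suppose that $\operatorname{opt}(G,H)<s$. As $(4s)^{h_r}\le2^{\ell h_r}\le n$, Proposition 9 with $W=V(G)$ shows that some cell of the empty tuple has at least $2^{h_r}$ vertices. Proposition 11 then gives a random sequence of $\kappa^r=2s$ pairs. The expected number of conflicts in it is at most $\binom{2s}2\cdot4\varepsilon<s$. Take an outcome with fewer than $s$ conflicts, and delete one term from each conflict. A mapping of size at least $s$ remains, which is a contradiction.

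Therefore $\operatorname{opt}(G,H)\ge s\ge(t^{1/3}/4)^r\ge t^{r/4}$. Finally, $r\ge1$ implies $r\ge\log\log n/(16\log\log t)$. $\square$

## 6 Conclusions

We showed that the dual bound of the **MCIS** model can stay at $n$ on graphs that have almost nothing in common. This happens even after adding all the facets of Piva and de Souza, all valid inequalities with nonnegative integer coefficients and polylogarithmic right-hand side, and polylogarithmically many Lasserre levels. The result is asymptotic and concerns the root of the enumeration tree, so it does not predict running times on small benchmarks.

We also showed that these instances cannot be made much worse. Fix $c\ge2$, let $t=\lceil\log^cn\rceil$, and let $n$ be a large power of two. By Theorems 1 and 2, the least optimum among pairs with $z_t(G,H)=n$ lies between

$$2^{\Omega((\log\log n)^2/\log\log\log n)}\qquad\text{and}\qquad2^{O((\log\log n)^3)}.$$

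In particular, if the optimum is bounded by any fixed power of $\log n$, then $\lceil\log^2n\rceil$ levels give a nontrivial bound for large $n$.

We have not determined the exact exponent of $\log\log n$ between two and three. If Proposition 4 could be proved with $b=O(\log(kN))$, the rest of Section 4 would give the upper bound $2^{O((\log\log n)^2)}$. For fixed $t$, Theorem 2 does not apply, and we do not know whether a trivial bound is compatible with a polylogarithmic optimum.
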